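# Learning Compositional Gaussian Processes Is Hard under Local Pseudorandomness or Planted Clique Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic kernel composition explains a time series by a short expression built from sums and products of base kernels. Finding the expression is slow, and faster methods either restrict its form or give up guarantees. We show that, under established average-case hardness assumptions, this tradeoff cannot be avoided.

We consider $n$ equally spaced observations with known noise. The kernel is a sum of products of sums of $s$ periodic kernels, with lengthscale one and $O(\log n)$-bit parameters. Exhaustive search has total excess squared error $O(s\log n)$. If pseudorandom generators with constant locality and polynomial stretch exist, no polynomial-time algorithm achieves $\mathrm{poly}(s)\,n^{o(1)}$, whatever kind of predictor it returns.

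Under the planted clique conjecture for $d$-uniform hypergraphs, no such algorithm achieves $s^{d-\varepsilon}$ when $s=\lfloor n^{\sigma}\rfloor$ and $0<\sigma<1/(2d)$. If the conjecture holds for all $d$, expressions of size $n^{\varepsilon}$ therefore force excess error $n^{1/2-\varepsilon}$. For the centered periodic kernel and products of at most $d$ sums, the exponent $d$ is tight.

## 1 Introduction

The Automatic Statistician (Duvenaud et al. 2013; Lloyd et al. 2014) builds Gaussian process (GP) models from a grammar over kernels. Short expressions are attractive for two reasons: they can be read, and they have few parameters to estimate. The obstacle is the search for the expression.

Tong et al. (2021) avoid the search. They write the kernel as a flat sum of products of base kernels and learn the weights under a shrinkage prior. Flattening has a statistical price. A product of $d$ sums of $\kappa$ kernels has $d\kappa$ components, but its expansion has $\kappa^d$ terms. One would like a method that is fast and pays only for the short expression.

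This paper gives evidence that no such method exists. The difficulty is already present for one-dimensional inputs on a regular grid, with a correctly specified model. In our examples a Fourier transform gives exact inference for each fixed kernel, so faster inference cannot help.

The starting point is that multiplying kernels convolves their spectra. For suitable periods, the Chinese remainder theorem turns this convolution into a tensor product. A single time series can then hold a noisy low-rank tensor of any fixed order.

Our contributions are:

1. an encoding of low-rank tensors as short compositional kernels;
2. a superpolynomial gap between exhaustive search and all efficient learners, assuming local pseudorandom generators;
3. a lower bound from hypergraph planted clique which, for the centered periodic kernel, matches the exponent of the flattened size.

## 2 Related work

Kernel search has been accelerated by likelihood bounds (Kim and Teh 2018), differentiable networks of sums and products (Sun et al. 2018), shrinkage (Tong et al. 2021) and sequential Monte Carlo (Saad et al. 2023). More recent strategies include Islam et al. (2026) and Suwandi, Yin, and Murphy (2026). Meyer and Musco (2020) bound the statistical cost of tuning spectral mixture kernels.

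Gaussian likelihoods are known to be multimodal (Zwiernik, Uhler, and Richards 2017), but this does not rule out other ways of predicting. We know of no earlier computational lower bound for prediction with the kernel grammar. On the positive side, Ostrovskii (2024) efficiently denoises sums of sinusoids with arbitrary frequencies. Our matching upper bound is an application of his theorem.

Reductions from planted clique to statistical problems were developed by Berthet and Rigollet (2013) and Ma and Wu (2015). Zhang and Xia (2018) and Luo and Zhang (2022) use hypergraphs to treat tensors. Our conversion of edges into Gaussian variables is a rejection kernel in the sense of Brennan, Bresler, and Huleihel (2018).

Daniely and Vardi (2021) derive hardness of learning from local generators. Barak and Moitra (2016) relate tensor completion to random constraint satisfaction, and Song, Zadik, and Bruna (2021) prove hardness for periodic neurons. In these three works, the locations of the observations carry much of the hard instance. Our locations are always $0,\dots,n-1$, so that information must fit inside a short kernel.

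To compress it we use the tree of Goldreich, Goldwasser, and Micali (1986), in the wide, constant-depth form used by Ishai et al. (2008). Our indexing of frequencies is that of the prime-factor Fourier transform (Good 1958).

## 3 Background

This section defines the learning problem, the kernels and the assumptions.

### 3.1 Gaussian process regression

We observe
$$y_t=f(t)+\xi_t,\qquad t=0,\dots,n-1,$$
where $f\sim\mathcal{GP}(0,k)$ and the $\xi_t$ are independent standard normal variables. We identify $f$ with its vector of $n$ values. Let $K$ be the Gram matrix and $p_k$ the density of $y$. The posterior mean is $m_k(y)=K(K+I)^{-1}y$.

A *learner* is any randomized algorithm that maps $y$ to a vector $\hat f\in\mathbb R^n$. It need not use a GP. Its *regret* is its excess error over the posterior mean of the true kernel:
$$R(\hat f,k)=\mathbb E\|\hat f-f\|^2-\mathbb E\|m_k-f\|^2=\mathbb E\|\hat f-m_k\|^2 .$$
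This is a total over $n$ points. The learner $\hat f=y$ has regret at most $n$.

*Efficient* means running in time polynomial in $n$. An efficient learner reads polynomially many bits of each $y_t$. All sampling and arithmetic below can be done in polynomial time with exponentially small error, which we omit.

### 3.2 Kernel expressions

The periodic kernel with period $1/\nu$ and lengthscale one is, at lag $\tau$,
$$\mathrm{PER}_\nu(\tau)=e^{-2\sin^2(\pi\nu\tau)}=\sum_{j\in\mathbb Z}c_je^{2\pi \mathrm{i}j\nu\tau},\qquad c_j=e^{-1}I_{|j|}(1).$$
The power series of the Bessel function $I_j$ gives, for $M\ge1$,
$$c_j=c_{-j}>0,\qquad \sum_jc_j=1,\qquad c_0,c_1>\tfrac18,\qquad \sum_{|j|>M}c_j\le\frac1{M!}. \tag{1}$$

Tong et al. use this *ordinary* kernel. Lloyd et al. use, up to scale, the *centered* kernel $\mathrm{PER}_\nu-c_0$. We let $P_\nu$ denote either choice. Results hold for both unless stated otherwise.

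Let $\mathcal K(n,s)$ be the set of kernels
$$k=\sum_i w_i\prod_{r=1}^{d_i}\ \sum_{\nu\in S_{ir}}P_\nu,\qquad \sum_{i,r}|S_{ir}|\le s,$$
in which no sum or product is empty, and all weights and frequencies are ratios of positive integers at most $n^{10}$. Then $\log|\mathcal K(n,s)|=O(s\log n)$.

The *order* of the expression is $d=\max_i d_i$. Its *flattened size* is $\sum_i\prod_r|S_{ir}|\le s^d$. Learners may know $s$. Lower bounds for this class apply to every larger grammar.

### 3.3 Hardness assumptions

**Local pseudorandom generators (LPRG).** There are constants $D$ and $\eta>0$ and maps $\{0,1\}^N\to\{0,1\}^{\lceil N^{1+\eta}\rceil}$ with two properties. Each output bit depends on at most $D$ input bits. Polynomial-size circuits distinguish the output on a uniform seed from a uniform string with advantage $N^{-\omega(1)}$.

The usual candidate is based on Goldreich (2000); see Applebaum and Kachlon (2019). Generators of this kind also underlie Jain, Lin, and Sahai (2021).

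**Hypergraph planted clique ($\mathrm{HPC}_d$).** Under the null hypothesis, each $d$-subset of $V$ vertices is an edge independently with probability $1/2$. Under the alternative, all $d$-subsets of a uniformly random set of $\lfloor V^\alpha\rfloor$ vertices are also made edges. The assumption is that, for each $0<\alpha<1/2$, no randomized polynomial-time test has both error probabilities tending to zero (Luo and Zhang 2020). The case $d=2$ is the planted clique conjecture.

## 4 Kernel learning with and without a time limit

This section states the results. Complete proofs are in the appendices.

### 4.1 Exhaustive search

**Proposition 1.** *Let $\hat k$ be chosen by any rule from a fixed finite set $\mathcal C$ of kernels. Put $\Delta=\mathbb E[\log p_k(y)-\log p_{\hat k}(y)]$. Then*
$$R(m_{\hat k},k)\le 8\Delta+16\log|\mathcal C| .$$
*In particular, maximizing the marginal likelihood over $\mathcal K(n,s)$ has regret $O(s\log n)$ for every $k\in\mathcal K(n,s)$.*

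The proof, in Appendix A, adapts the argument of Barron and Cover (1991) to squared error.

### 4.2 Efficient learners

**Theorem 1.** *Assume LPRG. For every $C>0$ there is $\delta>0$ with the following property. No efficient learner satisfies*
$$R(\hat f,k)\le s^Cn^{\delta}$$
*for all large $n$ and $s$ and all $k\in\mathcal K(n,s)$ with variance $k(0)\le1$.*

The second assumption gives explicit exponents.

**Theorem 2.** *Let $d\ge2$ and assume $\mathrm{HPC}_d$. Fix $0<\sigma<1/(2d)$ and $\varepsilon>0$, and put $s=\lfloor n^\sigma\rfloor$.*

*(a) No efficient learner has regret at most $s^{d-\varepsilon}$ on all of $\mathcal K(n,s)$ for all large $n$. For the centered kernel, this holds already for a single weighted product of $d$ sums with $k(0)\le1$.*

*(b) For the centered kernel, consider those single products that satisfy $\mathrm{KL}(p_k\,\|\,\mathcal N(0,I))\ge s^{d-\varepsilon}$. No efficient test distinguishes all of them from white noise with worst-case error probabilities tending to zero.*

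Suppose $\mathrm{HPC}_d$ holds for every $d$. Taking $d$ large and $\sigma d$ close to $1/2$ shows that, for every $\varepsilon>0$, no efficient learner has regret at most $n^{1/2-\varepsilon}$ on $\mathcal K(n,n^\varepsilon)$. Exhaustive search has regret $O(n^\varepsilon\log n)$ on the same class.

**Kernel search.** Suppose an efficient search returns a string of at most $b$ bits, from which a fixed polynomial-time decoder computes a Gram matrix. The string may describe an expression, a kernel network or any other kernel. Let $\Delta$ be its expected shortfall in log marginal likelihood relative to the true kernel.

By Proposition 1, its posterior mean has regret at most $8\Delta+12(b+1)$. The lower bounds of Theorems 1 and 2(a) therefore apply to this quantity. Under LPRG, no efficient search can guarantee both a description length and a likelihood shortfall polynomial in $s$ and $\log n$.

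### 4.3 Matching upper bounds

**Proposition 2.** *(a) Fix $d$. An efficient learner that is given $T$ has regret $O(T\log^{d+4}n)$ on every expression in $\mathcal K(n,s)$ of order at most $d$ and flattened size at most $T$.*

*(b) Thresholding $\|y\|^2$ distinguishes white noise from every kernel with $\mathrm{KL}(p_k\,\|\,\mathcal N(0,I))\ge\sqrt n\log^2n$, with error probabilities tending to zero.*

Part (a) truncates the harmonics and applies Ostrovskii (2024). Part (b) is elementary. Both are proved in Appendix E.

**Discussion.** Consider centered expressions of order $d$ in the range of Theorem 2. Under $\mathrm{HPC}_d$, the best exponent of $s$ in the regret of an efficient learner is exactly $d$. In the worst case, exploiting the factorization cannot improve on flattening by any power of $s$. Similarly, if $\mathrm{HPC}_d$ holds for all $d$, knowing that a centered kernel has size $n^{\varepsilon}$ does not lower the efficient detection exponent below that of the sample variance.

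All our hard kernels have a period dividing $n$, so $f(t+n)=f(t)$ almost surely. The regret lower bounds therefore also hold for extrapolating the next $n$ values.

## 5 Tensors inside a time series

This section gives the construction shared by both theorems.

**Frequencies.** Fix $d$ and let $N\to\infty$. Put $M=\lceil\log N\rceil$. Let $\alpha_1<\dots<\alpha_N$ be the first $N$ primes above $M$. Let $p_1,\dots,p_d$ be the first $d$ primes above $2M\alpha_N$, and set $q=p_1\cdots p_d$. Chebyshev's bounds and Bertrand's postulate give
$$N^d<q=N^{d+o(1)}.$$
The series length $n$ will be $q$ or $q^{10}$.

Let $\mathcal J=\{\pm1,\dots,\pm M\}^d$. For $a\in[N]^d$ and $J=(j_1,\dots,j_d)\in\mathcal J$, define
$$\nu(a,J)=\sum_r\frac{j_r\alpha_{a_r}}{p_r}\bmod 1,\qquad c_J=\prod_rc_{j_r}.$$
The frequencies $\nu(a,J)$, $J\in\mathcal J$, form the *block* of $a$. Let $Z$ be the set of frequencies modulo 1 that are multiples of $p_r/q$ for some $r$.

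We use the real orthonormal Hartley basis
$$h_\nu(t)=n^{-1/2}(\cos2\pi\nu t+\sin2\pi\nu t),\qquad \nu\in\{0,\tfrac1n,\dots,\tfrac{n-1}n\},$$
and write $Y_\nu=\langle h_\nu,y\rangle$.

**Encoding.** A *box* is a product of $d$ subsets of $[N]$. Given a positive combination of nonempty boxes,
$$F=\sum_iw_i\mathbf 1_{A_{i1}\times\dots\times A_{id}},$$
define
$$k_F=\frac1n\sum_iw_i\prod_{r=1}^d\sum_{a\in A_{ir}}P_{\alpha_a/p_r}\;+\;k_Z. \tag{2}$$

For the centered kernel, take $k_Z=0$. For the ordinary kernel, the constant terms $c_0$ expose marginal sums of $F$ at the frequencies in $Z$. We hide them with
$$k_Z=\frac{q^9}{n}\sum_{r=1}^d\ \prod_{u=0}^{\lceil\log_2q\rceil-1}\mathrm{PER}_{2^up_r/q}.$$
This term has size $O(\log n)$ and does not depend on $F$. Let $\lambda_Z(\nu)$ be the eigenvalue of its Gram matrix at $h_\nu$.

For $x\ge0$, put $Q_x=\bigotimes_{J\in\mathcal J}\mathcal N(0,1+xc_J)$. The *ideal series* of a nonnegative tensor $F$ has independent Hartley coordinates. Block $a$ has law $Q_{F(a)}$, and every other coordinate has law $\mathcal N(0,1+\lambda_Z(\nu))$.

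**Lemma 1.** *The frequencies $\nu(a,J)$ are distinct and lie outside $Z$. If $0\le F\le q^3$ and $N$ is large, the series generated by $k_F$ is within total variation distance $1/q$ of the ideal series of $F$.*

**Decoding.** A learner with small regret reveals the entries of $F$.

**Lemma 2.** *In the setting of Lemma 1, suppose that $F=\mu\mathbf 1_A$ on a set $U\subseteq[N]^d$, where $A\subseteq U$ and $1/(4\lceil\log_2n\rceil)\le\mu\le1$. From $U$, $\mu$ and the output $\hat f$ of any learner, one can efficiently compute $\hat A\subseteq U$ such that*
$$\mathbb E|\hat A\triangle A|\le\frac{2|A|}{\log n}+O\big((R(\hat f,k_F)+1)\log^4n\big).$$

Both lemmas are proved in Appendix B.

**The reductions.** For Theorem 2, the planted clique defines a single box (Appendix D).

For Theorem 1, each tensor index records the wiring used to compute one output bit of an iterated generator. The output bit, as a function of this index, is a sum of constantly many boxes. Most indices describe incorrect wirings, and their entries could reveal the seed. Incorrect wirings are recognized by local checks, so a few more boxes cover all of them with a large known variance. What remains visible is a pseudorandom spectrum much longer than the kernel (Appendix C).

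## 6 Conclusion

Under either assumption, a short compositional kernel can be statistically easy and computationally hard to learn. This gives a theoretical reason for restricted designs such as that of Tong et al.

The results are conditional and asymptotic, with expression size a small power of $n$. They do not show that a fixed small pool of kernels is hard. They also do not exclude an excess error per observation that tends to zero. Whether short expressions can force regret $n^{c}$ for some $c>1/2$ remains open.

## References

- Applebaum, B.; and Kachlon, E. 2019. Sampling graphs without forbidden subgraphs and unbalanced expanders with negligible error. *FOCS*.
- Barak, B.; and Moitra, A. 2016. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Barron, A.; and Cover, T. 1991. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*.
- Berthet, Q.; and Rigollet, P. 2013. Complexity theoretic lower bounds for sparse principal component detection. *COLT*.
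- Brennan, M.; Bresler, G.; and Huleihel, W. 2018. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
- Daniely, A.; and Vardi, G. 2021. From local pseudorandom generators to hardness of learning. *COLT*.
- Duvenaud, D.; Lloyd, J.; Grosse, R.; Tenenbaum, J.; and Ghahramani, Z. 2013. Structure discovery in nonparametric regression through compositional kernel search. *ICML*.
- Goldreich, O. 2000. Candidate one-way functions based on expander graphs. *ECCC*.
- Goldreich, O.; Goldwasser, S.; and Micali, S. 1986. How to construct random functions. *JACM*.
- Good, I. J. 1958. The interaction algorithm and practical Fourier analysis. *JRSS B*.
- Ishai, Y.; Kushilevitz, E.; Ostrovsky, R.; and Sahai, A. 2008. Cryptography with constant computational overhead. *STOC*.
- Islam, M. S.; Padhy, S. P.; Allaire, D.; and Arróyave, R. 2026. The kernel manifold: a geometric approach to Gaussian process model selection. arXiv:2601.05371.
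- Jain, A.; Lin, H.; and Sahai, A. 2021. Indistinguishability obfuscation from well-founded assumptions. *STOC*.
- Kim, H.; and Teh, Y. W. 2018. Scaling up the Automatic Statistician. *AISTATS*.
- Lloyd, J.; Duvenaud, D.; Grosse, R.; Tenenbaum, J.; and Ghahramani, Z. 2014. Automatic construction and natural-language description of nonparametric regression models. *AAAI*.
- Luo, Y.; and Zhang, A. 2020. Open problem: average-case hardness of hypergraphic planted clique detection. *COLT*.
- Luo, Y.; and Zhang, A. 2022. Tensor clustering with planted structures. *Ann. Statist.*
- Ma, Z.; and Wu, Y. 2015. Computational barriers in minimax submatrix detection. *Ann. Statist.*
- Meyer, R.; and Musco, C. 2020. The statistical cost of robust kernel hyperparameter tuning. arXiv:2006.08035.
- Ostrovskii, D. 2024. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, version of June 2026.
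- Saad, F.; Patton, B.; Hoffman, M.; Saurous, R.; and Mansinghka, V. 2023. Sequential Monte Carlo learning for time series structure discovery. *ICML*.
- Song, M. J.; Zadik, I.; and Bruna, J. 2021. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.
- Sun, S.; Zhang, G.; Wang, C.; Zeng, W.; Li, J.; and Grosse, R. 2018. Differentiable compositional kernel learning for Gaussian processes. *ICML*.
- Suwandi, R. C.; Yin, F.; and Murphy, K. 2026. Kernel autoresearch for open-ended model discovery. arXiv:2610.10394.
- Tong, A.; Tran, T.; Bui, H.; and Choi, J. 2021. Learning compositional sparse Gaussian processes with a shrinkage prior. *AAAI*.
- Zhang, A.; and Xia, D. 2018. Tensor SVD: statistical and computational limits. *IEEE Trans. Inf. Theory*.
- Zwiernik, P.; Uhler, C.; and Richards, D. 2017. Maximum likelihood estimation for linear Gaussian covariance models. *JRSS B*.

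## Appendix A: Proof of Proposition 1

Fix $k'\in\mathcal C$. Put $\Sigma=I+K$ and $\Sigma'=I+K'$. Let $B=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$ and $z=\Sigma^{-1/2}y\sim\mathcal N(0,I)$.

Since $I\preceq\Sigma$ and $B\preceq\Sigma$, we have $\Sigma^{-1}\preceq2(I+B)^{-1}$. Using $m_k=y-\Sigma^{-1}y$,
$$\ell_{k'}:=\|m_{k'}-m_k\|^2=z^\top(B-I)\Sigma^{-1}(B-I)z\le2z^\top\psi(B)z,$$
where $\psi(b)=(b-1)^2/(b+1)\le2(\sqrt b-1)^2$. Also,
$$\sqrt{p_{k'}/p_k}=(\det B)^{1/4}e^{-z^\top(B-I)z/4}.$$

For every eigenvalue $b$ of $B$,
$$\frac{1+b}2-\frac{\psi(b)}4\ge\frac{1+b}2-\frac{(\sqrt b-1)^2}2=\sqrt b .$$
A Gaussian integral therefore gives
$$\mathbb E\Big[\sqrt{p_{k'}/p_k}\;e^{\ell_{k'}/16}\Big]\le\prod_b b^{1/4}\Big(\frac{1+b}2-\frac{\psi(b)}4\Big)^{-1/2}\le1 .$$

Summing over $k'$ yields $\mathbb E\big[\sqrt{p_{\hat k}/p_k}\,e^{\ell_{\hat k}/16}\big]\le|\mathcal C|$. By Jensen's inequality, $R/16-\Delta/2\le\log|\mathcal C|$. If $k\in\mathcal C$ and $\hat k$ maximizes the likelihood, then $\Delta\le0$. ∎

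## Appendix B: Proofs of Lemmas 1 and 2

**Comparing spectra.** Suppose $k(\tau)=n^{-1}\sum_\nu\lambda(\nu)e^{2\pi\mathrm i\nu\tau}$, where $\nu$ runs over the multiples of $1/n$ modulo 1 and $\lambda(\nu)=\lambda(-\nu)\ge0$. Then $K$ is circulant and $Kh_\nu=\lambda(\nu)h_\nu$. So the $Y_\nu$ are independent with laws $\mathcal N(0,1+\lambda(\nu))$.

Take two spectra $\lambda\ge\lambda'\ge0$ and put $e_\nu=(\lambda(\nu)-\lambda'(\nu))/(1+\lambda'(\nu))$. The KL divergence of the first law from the second is
$$\tfrac12\sum_\nu\big(e_\nu-\log(1+e_\nu)\big)\le\tfrac14\sum_\nu e_\nu^2.$$
Pinsker's inequality gives
$$\mathrm{TV}\le\frac12\sum_\nu\frac{\lambda(\nu)-\lambda'(\nu)}{1+\lambda'(\nu)}. \tag{3}$$

**Proof of Lemma 1.** By the Chinese remainder theorem, $x\mapsto\sum_rx_r/p_r$ is an isomorphism from $\prod_r\mathbb Z_{p_r}$ onto the multiples of $1/q$ modulo 1. The multiples of $p_r/q$ correspond to $x_r=0$.

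Let $1\le|j|,|j'|\le M$ and suppose $j\alpha_a\equiv j'\alpha_{a'}\pmod{p_r}$. Since $p_r>2M\alpha_N$, the two integers are equal. Since $\alpha_a$ and $\alpha_{a'}$ are primes above $M$, we get $a=a'$ and $j=j'$. Moreover $j\alpha_a\not\equiv0\pmod{p_r}$. This proves the first claim.

Expanding (2) gives
$$k_F-k_Z=\frac1n\sum_{a\in[N]^d}F(a)\prod_rP_{\alpha_{a_r}/p_r},\qquad \sum_aF(a)\le q^4 .$$
Expand each factor into its harmonics $j_r$. The resulting spectrum has three parts.

1. Terms with $J\in\mathcal J$ place $F(a)c_J$ at $\nu(a,J)$. Together with $\lambda_Z$, they form the ideal spectrum.
2. Terms with some $|j_r|>M$ have total mass at most $dq^4/M!$, by (1). This is at most $1/q$ for large $N$, because $M!=N^{\omega(1)}$.
3. The remaining terms have some $j_r=0$. They occur only for the ordinary kernel, lie in $Z$, and have total mass at most $q^4$.

For the ordinary kernel, $\lambda_Z$ is supported on $Z$. Each point of $Z$ equals $mp_r/q$ for some $r$ and some $0\le m<q$. In the $r$-th product of $k_Z$, choose harmonic $0$ or $1$ in each factor according to the binary digits of $m$. By (1), for $q\ge8$,
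$$\lambda_Z\ge q^9\,8^{-\lceil\log_2q\rceil}\ge q^6/8\ge q^5\quad\text{on }Z.$$

Parts 2 and 3 thus each contribute at most $1/q$ to the sum in (3). ∎

**Proof of Lemma 2.** For $a\in U$, let $Y_a$ and $\hat f_a$ be the Hartley coordinates of $y$ and $\hat f$ at $\nu(a,(1,\dots,1))$. Put
$$\gamma=\frac{\mu c_1^d}{1+\mu c_1^d},\qquad\theta=\frac1{\log n},\qquad\hat A=\{a\in U:|\hat f_a|>\theta\gamma\}.$$

By the preceding proof, the eigenvalue at this frequency is $\lambda_a=\mu c_1^d\mathbf 1_A(a)+t_a$, where $t_a\ge0$ and $\sum_at_a\le1/q$. The posterior mean has coordinate $\lambda_aY_a/(1+\lambda_a)$. This differs from $\gamma\mathbf 1_A(a)Y_a$ by at most $t_a|Y_a|$, and $\mathbb EY_a^2\le3$. Hence
$$\mathbb E\sum_{a\in U}\big(\hat f_a-\gamma\mathbf 1_A(a)Y_a\big)^2\le2R(\hat f,k_F)+2. \tag{4}$$

If $a\in\hat A\triangle A$, then either its term in (4) is at least $(\theta\gamma)^2$, or $a\in A$ and $|Y_a|\le2\theta$. The last event has probability at most $2\theta$, since $Y_a$ is normal with variance at least one. Finally, $(\theta\gamma)^{-2}=O(\log^4n)$ for fixed $d$. ∎

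## Appendix C: Proof of Theorem 1

We may assume that $C$ is an integer. Put $L=4C+1$.

**A long pseudorandom string.** Compose the assumed generator a constant number of times and truncate its output. This gives a pseudorandom generator
$$G=(G_1,\dots,G_N):\{0,1\}^N\to(\{0,1\}^N)^N$$
with constant locality, which we again call $D$.

For a seed $x$, $u\in[N]^L$ and $i\in[N]$, define
$$W_x(u,i)=\big(G_{u_L}\circ\dots\circ G_{u_1}(x)\big)_i .$$
This string has length $m=N^{L+1}$. It is produced by a tree of $\sum_{l<L}N^l$ applications of $G$. Replace their outputs by uniform strings one at a time, starting from the seed. Each step changes the acceptance probability of a polynomial-size circuit negligibly, and there are polynomially many steps. So $W_x$ is pseudorandom.

**Wirings.** Take a complete $D$-ary tree with its root at level $L$ and its leaves at level $0$. For large $N$, fix a surjection from $[N]$ onto the Boolean functions of $D$ bits. A *wiring* consists of:

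- digits $u_1,\dots,u_L\in[N]$;
- an address $i_v\in[N]$ for every node $v$;
- a function label $\pi_v\in[N]$ for every internal node $v$.

A wiring is thus an index $a\in[N]^d$, where $d$ depends only on $D$ and $L$.

For each output bit of $G$, fix a function label and a list of $D$ input positions that compute it. At an internal node $v$ of level $l$, impose $D+1$ conditions: $\pi_v$ and the addresses of the children must equal the label and positions fixed for bit $i_v$ of $G_{u_l}$.

Let $\mathrm{viol}(a)\le d$ be the number of violated conditions, and let $U=\{a:\mathrm{viol}(a)=0\}$. A wiring in $U$ is determined, from the root downward, by an arbitrary pair $(u,i_{\rm root})$. We therefore identify $U$ with the $m$ positions of $W_x$.

Each condition says that one coordinate is a given function of two others. Splitting by the values of those two writes the indicator of its violation as a sum of $N^2$ boxes. So $\mathrm{viol}$ is a sum of $O(N^2)$ boxes.

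For any wiring $a$, give leaf $v$ the value $x_{i_v}$ and evaluate the tree with the functions $\pi_v$. Call the result $H_x(a)\in\{0,1\}$. Splitting by the functions at the internal nodes and the bits at the leaves writes $H_x$ as a sum of $O(1)$ boxes. Induction on the level shows that $H_x=W_x$ on $U$.

**The kernel.** Apply Section 5 with this $d$, with $n=q^{10}$, and with
$$F_x=H_x+q^2\,\mathrm{viol},$$
discarding empty boxes. For large $N$ we have $F_x\le q^3$ and
$$k_{F_x}(0)\le(q^4+dq^9)/n\le1.$$
The expression has size $O(N^3)$, so it belongs to $\mathcal K(n,s)$ with $s=N^4$.

Set $\delta=1/(11d)$. Since $n=N^{10d+o(1)}$, we have $n^\delta\le N$ for large $N$. A learner contradicting the theorem would therefore satisfy, for every seed $x$,
$$R(\hat f,k_{F_x})\le N^{4C+1}=m/N. \tag{5}$$

**The distinguisher.** Given $w\in\{0,1\}^U$, let $F^w$ equal $w$ on $U$ and $q^2\,\mathrm{viol}$ elsewhere. Sample the ideal series of $F^w$ and run the learner. Compute $\hat A$ by Lemma 2 with $\mu=1$. Accept if $\hat A$ differs from $\{a:w_a=1\}$ in at most $m/8$ places. With the description of $G$ as advice, this is a randomized circuit of size polynomial in $N$.

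*Suppose $w=W_x$.* The tensors $F_x$ and $F^w$ agree on $U$. Elsewhere, $0\le F_x-F^w\le1$ and $F^w\ge q^2$. Each of the at most $q$ block frequencies thus contributes at most
$$\frac{c_J}{1+q^2c_J}\le q^{-2}$$
to the sum in (3). Together with Lemma 1, this puts the sampled series within total variation distance $2/q$ of the series generated by $k_{F_x}$. For the latter series, Lemma 2 and (5) bound the expected number of errors by $o(m)$. By Markov's inequality, the circuit accepts with probability $1-o(1)$.

*Suppose $w$ is uniform.* Bit $w_a$ affects only block $a$. By (3), $\mathrm{TV}(Q_0,Q_1)\le\frac12\sum_Jc_J\le\frac12$. Every decoder therefore errs on each bit with probability at least $1/4$. The number of errors has mean at least $m/4$ and never exceeds $m$. It is thus at most $m/8$ with probability at most $6/7$.

The distinguishing advantage is at least $1/7-o(1)$. This contradicts the pseudorandomness of $W_x$. ∎

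## Appendix D: Proof of Theorem 2

We may assume $\varepsilon<d$. Choose $\alpha$ with $\sigma(d-\varepsilon)<\alpha<\sigma d$, so that $0<\alpha<1/2$.

Given a hypergraph on $V$ vertices, take $d$ fixed disjoint groups of $N=\lfloor V/d\rfloor$ vertices. For $a\in[N]^d$, let $b_a$ indicate the edge that uses vertex $a_r$ from group $r$. Apply Section 5 with $n=q$, and put
$$\mu=\frac1{4\lceil\log_2n\rceil},\qquad\kappa=\frac{V^\alpha}d=n^{\alpha/d+o(1)}.$$

**From edges to blocks.** Let $\Lambda=dQ_\mu/dQ_0$. Under $Q_\mu$ we have $\log\Lambda\le\mu X/2$, where $X=\sum_Jc_Jz_J^2$ and the $z_J$ are independent standard normal variables. Since $\sum_Jc_J\le1$,
$$\mathbb Ee^{X/4}=\prod_J(1-c_J/2)^{-1/2}\le\sqrt2 .$$
Put $\bar\Lambda=\min(\Lambda,2)$ and $\eta=1-\mathbb E_{Q_0}\bar\Lambda$. Markov's inequality gives
$$0\le\eta\le Q_\mu(\Lambda>2)\le\sqrt2\cdot2^{-1/(2\mu)}\le\sqrt2\,n^{-2}.$$

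Sample the blocks independently. Relative to $Q_0$, give block $a$ the density
$$\frac{\bar\Lambda}{1-\eta}\ \text{ if }b_a=1,\qquad\frac{2-\bar\Lambda}{1+\eta}\ \text{ if }b_a=0 .$$
Rejection sampling from $Q_0$ succeeds with probability $(1\mp\eta)/2$ per attempt, so $n$ attempts suffice up to exponentially small error. Sample the other Hartley coordinates as in the ideal series.

The first law and $Q_\mu$ both dominate $\bar\Lambda Q_0$, which has mass $1-\eta$. They are therefore within total variation distance $\eta$. The equal mixture of the two laws dominates $Q_0/(1+\eta)$, so it is within $\eta$ of $Q_0$. The total error over all blocks is at most $N^d\eta=o(1)$.

Under the null hypothesis, the sampled series is thus within $o(1)$ of the ideal series of $F=0$. For the centered kernel, this is white noise.

Under the alternative, condition on the clique and let $A_r$ be its part in group $r$. By Lemma 1, the sampled series is within $o(1)$ of the series generated by $k_F$, where
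$$F=\mu\mathbf 1_A,\qquad A=A_1\times\dots\times A_d .$$
With probability $1-o(1)$, every $|A_r|=(1+o(1))\kappa$. On this event, $k_F$ has size $O(\kappa+\log n)\le s$ for large $n$, and it belongs to $\mathcal K(n,s)$. For the centered kernel, it is a single weighted product of $d$ sums with $k_F(0)\le\mu|A|/n\le1$.

**Part (a).** Suppose an efficient learner has regret at most $s^{d-\varepsilon}$. By the choice of $\alpha$,
$$s^{d-\varepsilon}\le\kappa^dn^{-\Omega(1)}. \tag{6}$$
Run the learner on the sampled series and apply Lemma 2 with $U=[N]^d$. Let $\hat A_r$ be the set of vertices that occur as the $r$-th coordinate of at least $\kappa^{d-1}/2$ elements of $\hat A$.

Declare that a clique is present if both of the following hold:

- every $|\hat A_r|$ lies in $[\kappa/2,2\kappa]$;
- at least three quarters of the tuples in $\prod_r\hat A_r$ are edges.

Under the alternative, Lemma 2, (6) and Markov's inequality give $|\hat A\triangle A|=o(\kappa^d)$ with probability $1-o(1)$. Each vertex of $\hat A_r\triangle A_r$ is the $r$-th coordinate of at least $\kappa^{d-1}/3$ elements of $\hat A\triangle A$. Hence $|\hat A_r\triangle A_r|=o(\kappa)$ for every $r$, and the test declares a clique.

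Under the null, there are at most $(N+1)^{2d\kappa}$ boxes of the permitted dimensions. By Hoeffding's inequality, each has edge density at least $3/4$ with probability at most $\exp(-(\kappa/2)^d/8)$. The union bound tends to zero because $\kappa^{d-1}/\log N\to\infty$.

The test runs in time polynomial in $V$ and contradicts $\mathrm{HPC}_d$.

**Part (b).** The Gram matrix of $k_F$ has at least $|A|$ eigenvalues that are at least $\mu c_1^d$. The function $x-\log(1+x)$ increases on $[0,\infty)$ and is at least $x^2/6$ on $[0,1]$. By (6), for large $n$,
$$\mathrm{KL}(p_{k_F}\,\|\,\mathcal N(0,I))\ge|A|(\mu c_1^d)^2/12\ge s^{d-\varepsilon}.$$
A test as in (b), applied to the sampled series, would therefore distinguish the two hypergraph distributions. ∎

## Appendix E: Proof of Proposition 2

**Part (a).** We use the following consequence of Ostrovskii (2024, Equation 17). Let $n$ be odd and $S\le n/2$. Suppose a linear combination of at most $S$ complex exponentials is observed at $n$ consecutive points in independent complex Gaussian noise of constant variance. Then an estimator computed by second-order cone programming has total squared error
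$$O\big((S\log n+\log(1/\rho))\log^3n\big)$$
with probability at least $1-\rho$.

Put $M=\lceil\log n\rceil$ and $S=T(2M+1)^d$. If $S>n/3$, return $y$. If $n$ is even, estimate the last value by its observation and apply the rest of the argument to the others.

Truncating every factor at harmonic $M$ writes $f=f_1+f_2$ with independent parts. The part $f_1$ is a combination of at most $S$ exponentials. By (1),
$$\mathbb E\|f_2\|^2\le n\cdot Tn^{10}\cdot d/M!=n^{-\omega(1)}.$$
The joint law of $(f_1,y)$ is therefore within total variation distance $n^{-\omega(1)}$ of that of $(f_1,f_1+\xi)$.

Add independent standard normal imaginary parts to $y$, and apply the cited estimator with $\rho=n^{-4}$. Take the real part and project it onto the ball of radius $n$ around $y$.

Outside an event of probability $O(n^{-4})$, the cited bound holds for $f_1$ and the ball contains $f$. In that case the squared error is at most $O(S\log^4n)+2\|f_2\|^2$. In all cases the error is at most $n+\|\xi\|$, so the exceptional event contributes $O(1)$ by the Cauchy–Schwarz inequality. The risk, and hence the regret, is $O(T\log^{d+4}n)$.

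**Part (b).** Reject white noise when $\|y\|^2>n+\sqrt n\log n$. Under white noise this has probability $o(1)$.

Under the alternative, $\|y\|^2=\|z\|^2+z^\top Kz$ with $z$ standard normal, and
$$\operatorname{tr}K\ge2\,\mathrm{KL}(p_k\,\|\,\mathcal N(0,I))\ge2\sqrt n\log^2n.$$
With probability $1-o(1)$, $\|z\|^2\ge n-\sqrt n\log n$. For $u=2\sqrt n\log n$, Markov's inequality gives
$$\Pr(z^\top Kz\le u)\le e^{1/2}\,\mathbb Ee^{-z^\top Kz/(2u)}\le e^{1/2}(1+\operatorname{tr}K/u)^{-1/2}=o(1).$$
So the test rejects with probability $1-o(1)$. ∎
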